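# A Short Proof of the Conjugacy Between Quadratic M-convex and L-convex Functions

Claude

*Autonomous unpublished manuscript*

**Keywords:** discrete convex analysis, M-matrix, maximum principle

**Abstract**

Murota and Shioura (2001) showed that the Legendre–Fenchel transformation interchanges M-convexity and L-convexity for quadratic forms on linear subspaces of $\mathbf R^n$. They also showed that a nonsingular symmetric matrix defines an M$^\natural$-convex form on $\mathbf R^n$ exactly when its inverse is a diagonally dominant M-matrix. We give a short proof of both theorems. In the conjugacy theorem, singular forms and proper subspaces are treated together with the nonsingular case. One direction evaluates a resolvent at a few test vectors, and the other sums the currents across one cut of an electrical network. The only result used without proof is the spectral theorem.

**Contents**

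1. Introduction
2. Results
3. Conjugates of Quadratic Functions
4. Proofs

## 1 Introduction

A real symmetric $n\times n$ matrix $A$ and a linear subspace $H\subseteq\mathbf R^n$ determine a *quadratic function over* $H$,

$$f(x)=\begin{cases}\frac12x^{\mathrm T}Ax&(x\in H),\\ +\infty&(x\notin H).\end{cases}\tag{1.1}$$

Its conjugate is $f^\bullet(p)=\sup_x\{p^{\mathrm T}x-f(x)\}$. When $H=\mathbf R^n$ and $A$ is positive definite, conjugation inverts $A$. One may therefore ask what becomes of a sign pattern under conjugation.

The pattern of interest is that of a diagonally dominant symmetric M-matrix $B$:

$$b_{ij}\le0\quad(i\ne j),\qquad \sum_{j=1}^n b_{ij}\ge0\quad(i=1,\dots,n).\tag{1.2}$$

We call such a matrix a *Laplacian* if all its row sums vanish. In potential theory, the inverses of matrices satisfying (1.2) are characterized by the complete maximum principle. This result goes back to Choquet and Deny [1]; see also [2].

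Discrete convex analysis [6, 7] gives another answer, in terms of an exchange axiom. Its two basic classes, the L-convex and the M-convex functions, were carried from the integer lattice to polyhedral functions in [8] and to quadratic functions in [9]. The main results of Murota and Shioura [9] are that the two classes of quadratic functions are conjugate [9, Theorem 3.1], and that a strict exchange property characterizes the inverses of nonsingular symmetric matrices satisfying (1.2) [9, Theorem 2.14].

Their proof begins with the nonsingular case, using Farkas' lemma, Schur complements and three auxiliary axioms; see also [7, Section 2.1]. It then reaches the conjugacy theorem through six cases and four structure theorems, which rest on polyhedral descriptions of L-convex and M-convex sets. The same authors later proved conjugacy for general closed proper convex functions [10]. Submodularity alone is also known to be dual to an exchange property (see [5] and its references), but there the exchange may involve many coordinates at once. We use none of these results.

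The aim of this paper is to obtain both theorems from two observations. Let $B$ be symmetric, write $z=Bp$, and consider the property that, for all $p$ and $i$,

$$z_i>0\ \Longrightarrow\ \text{some } j \text{ satisfies } z_j<0 \text{ and } p_j<p_i.\tag{1.3}$$

First, (1.3) forces $B$ to be a Laplacian: take for $p$ the unit vectors and the constant vectors. Second, every Laplacian satisfies (1.3). Indeed, for $S=\{i\}\cup\{k\mid p_k<p_i\}$ we have

$$\sum_{k\in S}z_k=\sum_{k\in S,\ l\notin S}(-b_{kl})(p_k-p_l)\le0,$$

so $S$ contains the required $j$. Property (1.3) is essentially the exchange axiom for the conjugate of $\frac12p^{\mathrm T}Bp$. Both observations extend directly to singular forms on subspaces (Propositions 4.3 and 4.4). In particular, we never need to describe the structure of an M-convex subspace or of a singular M-convex form.

Several ingredients are borrowed. From [9] we take the eigenvector proof of convexity, the perturbation of $A$ by a multiple of the identity, the aggregation of coordinates, and the passage to the $\natural$-variants. Lemma 4.1 is also in [9]. Reading a sign pattern off a maximum principle is standard; see [4, Chapter 0]. The argument closest to our cut is that of Dellacherie, Martínez and San Martín [3], who derive the complete maximum principle by testing against a truncated potential, and who also use test vectors and perturbation. What we add is the choice of $S$, which yields a single exchange index and a step of positive length at once, and the direct treatment of the general case. Everything borrowed is proved again below.

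Section 2 states the theorems, Section 3 recalls how to conjugate a quadratic function, and Section 4 contains the proofs.

## 2 Results

### 2.1 Definitions and Notation

Let $N=\{1,\dots,n\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq N$, and put $\mathbf 1=\chi_N$ and $x(S)=\chi_S^{\mathrm T}x$. The unit vectors are $\chi_1,\dots,\chi_n$, and

$$\chi_0=\mathbf 0,\qquad d_{ij}=\chi_i-\chi_j\quad(i\in N,\ j\in N\cup\{0\}).$$

The sets $\mathrm{supp}^+(x)$ and $\mathrm{supp}^-(x)$ consist of the indices at which $x$ is positive and negative, respectively. Componentwise minimum and maximum are written $\wedge$ and $\vee$.

A quadratic function $g$ over a subspace $K$ is *L-convex* if it satisfies

> **(LF1)** $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)\quad(p,q\in K)$,
>
> **(LF2)** $g(p+t\mathbf 1)=g(p)\quad(p\in K,\ t\in\mathbf R)$.

A quadratic function $f$ over $H$ is *M-convex* if it satisfies

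> **(M-EXC)** For all $x,y\in H$ and $i\in\mathrm{supp}^+(x-y)$, there is $j\in\mathrm{supp}^-(x-y)$ such that, for all sufficiently small $\alpha>0$,
> $$f(x)+f(y)\ge f(x-\alpha d_{ij})+f(y+\alpha d_{ij}).$$

We call $g$ *L$^\natural$-convex* if $\widehat g$ is L-convex, and $f$ *M$^\natural$-convex* if $\widehat f$ is M-convex, where $\widehat g$ and $\widehat f$ are the following quadratic functions of $n+1$ variables:

$$\widehat g(p_0,p)=g(p-p_0\mathbf 1),\qquad \widehat f(x_0,x)=\begin{cases}f(x)&(x_0=-x(N)),\\+\infty&(\text{otherwise}).\end{cases}$$

Ordinary convexity is not assumed in any of these definitions. A subspace is said to have one of the four properties if the zero function over it does. The domain of a function with one of these properties has the same property, since each axiom forces the new points in it to have finite values.

### 2.2 Conjugacy Between L-convexity and M-convexity

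**Theorem 2.1** ([9, Theorem 3.1]).

(i) *If a quadratic function $g$ over a subspace is L-convex (resp. L$^\natural$-convex), then $g\ge0$ and $g^\bullet$ is an M-convex (resp. M$^\natural$-convex) quadratic function.*

(ii) *If a quadratic function $f$ over a subspace is M-convex (resp. M$^\natural$-convex), then $f\ge0$ and $f^\bullet$ is an L-convex (resp. L$^\natural$-convex) quadratic function.*

*In each case the domain of the conjugate is a subspace with the same property as the conjugate.*

### 2.3 Exchange Properties of Coefficient Matrices

For $f$ given by (1.1), the differential form of (M-EXC) is

> **(M-EXC$_{\mathrm d}$)** For all $z\in H$ and $i\in\mathrm{supp}^+(z)$, there is $j\in\mathrm{supp}^-(z)$ with $d_{ij}\in H$ and $z^{\mathrm T}Ad_{ij}\ge0$.

Allowing also $j=0$ in (M-EXC) and (M-EXC$_{\mathrm d}$) gives **(M$^\natural$-EXC)** and **(M$^\natural$-EXC$_{\mathrm d}$)**. Replacing $\ge$ by $>$ in these two gives **(M$^\natural$-EXC$^+$)** and **(M$^\natural$-EXC$^+_{\mathrm d}$)**.

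**Theorem 2.2** ([9, Theorem 2.14]). *Let $A$ be symmetric and let $f(x)=\frac12x^{\mathrm T}Ax$ on $\mathbf R^n$. The following are equivalent.*

(a) *$A$ is nonsingular and $f$ is M$^\natural$-convex.*

(b) *(M$^\natural$-EXC$^+$) holds.*

(c) *(M$^\natural$-EXC$^+_{\mathrm d}$) holds.*

(d) *$(Az)_i>\min\{0,\ \min_{j\in N\setminus\{i\}}(Az)_j\}$ for all $z\in\mathbf R^n$ and $i\in\mathrm{supp}^+(z)$.*

(e) *$A$ is nonsingular and $B=A^{-1}$ satisfies (1.2).*

(f) *$A$ is nonsingular and $\frac12p^{\mathrm T}A^{-1}p$ is L$^\natural$-convex.*

The proof also gives Theorems 2.18 and 2.23 of [9], here for an arbitrary subspace.

**Theorem 2.3.** *A quadratic function over a subspace is M-convex if and only if it satisfies (M-EXC$_{\mathrm d}$). Its M$^\natural$-convexity is equivalent to each of (M$^\natural$-EXC) and (M$^\natural$-EXC$_{\mathrm d}$).*

## 3 Conjugates of Quadratic Functions

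This section contains only standard linear algebra (cf. [11, Section 12]). Let $f$ be given by (1.1). The spectral theorem, applied on $H$, gives an orthonormal basis $e_1,\dots,e_m$ of $H$ and real numbers $\lambda_1,\dots,\lambda_m$ with

$$e_k^{\mathrm T}Ad=\lambda_k\,e_k^{\mathrm T}d\qquad(d\in H,\ k\le m).\tag{3.4}$$

Extend it to an orthonormal basis of $\mathbf R^n$, and put $\lambda_k=\infty$ for $k>m$. We use the conventions $\infty\cdot0=0$, $0^{-1}=\infty$ and $\infty^{-1}=0$. Then $f(x)=\frac12\sum_k\lambda_k(e_k^{\mathrm T}x)^2$, so $f\ge0$ means that every $\lambda_k\ge0$. In that case, maximizing in each coordinate separately gives

$$f^\bullet(p)=\frac12\sum_{k=1}^n\lambda_k^{-1}(e_k^{\mathrm T}p)^2.\tag{3.5}$$

**Proposition 3.1.** *Let $f\ge0$ be a quadratic function over $H$. Then $g=f^\bullet$ is a nonnegative quadratic function over a subspace $K$, and $g^\bullet=f$. Coefficient matrices $A$ of $f$ and $B$ of $g$ can be chosen so that:*

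(i) *$H=\{q\mid g(q)=0\}^\perp$, and $Ad=\mathbf 0$ for all $d\in K^\perp$;*

(ii) *for $z\in H$, the vector $p=Az$ lies in $K$, and $q^{\mathrm T}z=q^{\mathrm T}Bp$ for all $q\in K$.*

*Proof.* The first assertions follow from (3.5). We have $H=\mathrm{span}\{e_k\mid\lambda_k<\infty\}$ and $K=\mathrm{span}\{e_k\mid\lambda_k>0\}$, and the zeros of $g$ form $\mathrm{span}\{e_k\mid\lambda_k=\infty\}$. Take $A=\sum\lambda_ke_ke_k^{\mathrm T}$ and $B=\sum\lambda_k^{-1}e_ke_k^{\mathrm T}$, summing over the $k$ with $0<\lambda_k<\infty$. Then (i) holds and $Az\in K$. Both sides of the equation in (ii) equal $\sum(e_k^{\mathrm T}q)(e_k^{\mathrm T}z)$, summed over the same $k$. $\square$

## 4 Proofs

Expanding the quadratic form shows that, for $x,y,d\in H$ and $z=x-y$,

$$f(x)+f(y)-f(x-\alpha d)-f(y+\alpha d)=\alpha\,\bigl(z^{\mathrm T}Ad-\alpha\,d^{\mathrm T}Ad\bigr).\tag{4.6}$$

An exchange inequality can hold only if $d_{ij}\in H$. Dividing (4.6) by $\alpha$ and letting $\alpha\downarrow0$, we obtain

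$$\begin{aligned}\text{M-convexity}&\Longrightarrow(\text{M-EXC}_{\mathrm d}),\\ \text{M}^\natural\text{-convexity}&\Longrightarrow(\text{M}^\natural\text{-EXC})\Longrightarrow(\text{M}^\natural\text{-EXC}_{\mathrm d}).\end{aligned}\tag{4.7}$$

Here (M$^\natural$-EXC) comes from (M-EXC) for $\widehat f$, applied to $(-x(N),x)$, $(-y(N),y)$ and $i\in N$.

### 4.1 Two Lemmas on Sign Patterns

**Lemma 4.1** ([9, Theorems 2.2 and 2.7]). *Let $B$ be symmetric and let $g(p)=\frac12p^{\mathrm T}Bp$ on $\mathbf R^n$. Then $g$ is L-convex if and only if $B$ is a Laplacian, and L$^\natural$-convex if and only if $B$ satisfies (1.2).*

*Proof.* (LF2) is equivalent to $B\mathbf 1=\mathbf 0$. The vectors $u=p-p\wedge q$ and $v=q-p\wedge q$ range over all pairs of nonnegative vectors with disjoint supports, and

$$g(p)+g(q)-g(p\wedge q)-g(p\vee q)=-u^{\mathrm T}Bv.$$

Thus (LF1) is equivalent to $b_{ij}\le0$ for $i\ne j$. For the second statement, apply the first to $\widehat g$. Its matrix has zero row sums, and its off-diagonal entries are the $b_{ij}$ with $i\ne j$ and the numbers $-(B\mathbf 1)_i$. $\square$

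**Lemma 4.2.** *Let $B$ be symmetric. Suppose that for all $p\in\mathbf R^n$ and $i\in\mathrm{supp}^+(Bp)$ there is $j\in N\cup\{0\}$ with $p^{\mathrm T}d_{ij}>0$. Then $B$ satisfies (1.2). If $j$ can always be chosen in $N$, then $B$ is a Laplacian.*

*Proof.* Fix $i$. No such $j$ exists for $p=\chi_k$ with $k\ne i$, nor for $p=-\mathbf 1$. Hence $(Bp)_i\le0$ for these vectors, which is (1.2). For $p=\mathbf 1$ no such $j$ exists in $N$, so the stronger hypothesis also gives $(B\mathbf 1)_i\le0$. $\square$

### 4.2 Conjugates of M-convex Functions

**Proposition 4.3.** *If a quadratic function $f$ over $H$ satisfies (M$^\natural$-EXC$_{\mathrm d}$), then $f\ge0$ and $f^\bullet$ is L$^\natural$-convex. If it satisfies (M-EXC$_{\mathrm d}$), then $f^\bullet$ is L-convex.*

*Proof.* For $z\in H$ and $i\in\mathrm{supp}^+(z)$, the hypothesis provides $d=d_{ij}\in H$ with

$$z^{\mathrm T}Ad\ge0,\qquad z^{\mathrm T}d>0.\tag{4.8}$$

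For $k\le m$, apply this to whichever of $z=\pm e_k$ has a positive component. By (3.4) we have $z^{\mathrm T}Ad=\lambda_kz^{\mathrm T}d$, so $\lambda_k\ge0$. Hence $f\ge0$.

For $\varepsilon>0$, consider the resolvent

$$B_\varepsilon=\sum_{k=1}^m(\lambda_k+\varepsilon)^{-1}e_ke_k^{\mathrm T}.$$

Let $p\in\mathbf R^n$, $z=B_\varepsilon p\in H$ and $i\in\mathrm{supp}^+(z)$. With $d=d_{ij}$ as in (4.8), equation (3.4) gives

$$p^{\mathrm T}d=z^{\mathrm T}Ad+\varepsilon\,z^{\mathrm T}d>0.$$

By Lemmas 4.2 and 4.1, the function $g_\varepsilon(p)=\frac12p^{\mathrm T}B_\varepsilon p$ is L$^\natural$-convex, and it is L-convex under (M-EXC$_{\mathrm d}$). By (3.5), $g_\varepsilon\to f^\bullet$ pointwise in $[0,\infty]$ as $\varepsilon\downarrow0$. Conditions (LF1) and (LF2), whether for $\widehat g_\varepsilon$ or for $g_\varepsilon$, pass to this limit. $\square$

### 4.3 Conjugates of L-convex Functions

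**Proposition 4.4.** *If a quadratic function $g$ over $K$ is L-convex, then $g\ge0$ and $g^\bullet$ is M-convex.*

*Proof.* **[The network]** By (LF1) and (LF2), $K$ is closed under $\wedge$ and $\vee$ and contains $\mathbf 1$. Put two indices in the same *class* if every vector of $K$ takes equal values at them. Given a class $C$ and $l\notin C$, shifting and scaling a vector of $K$ that separates $l$ from $C$ gives $p^l\in K$ equal to $1$ on $C$ and to $0$ at $l$. Then

$$\chi_C=\mathbf 0\vee\Bigl(\mathbf 1\wedge\bigwedge_{l\notin C}p^l\Bigr)\in K.$$

So $K$ consists of all vectors $p=\sum_Cp_C\chi_C$.

As a function of the coordinates $p_C$, $g$ is finite and L-convex. By Lemma 4.1 its matrix in these coordinates is a Laplacian, with off-diagonal entries $-c_{CD}\le0$. Hence every coefficient matrix $B$ of $g$ satisfies

$$q^{\mathrm T}Bp=\sum_{\{C,D\}}c_{CD}\,(p_C-p_D)(q_C-q_D)\qquad(p,q\in K),\tag{4.9}$$

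where the sum is over unordered pairs of distinct classes. In particular, $g\ge0$. Let $\Gamma$ be the graph on the classes whose edges are the pairs with $c_{CD}>0$. By (4.9), every zero of $g$ is constant on each connected component of $\Gamma$.

**[The cut]** Put $f=g^\bullet$. By Proposition 3.1, $f$ is a nonnegative quadratic function over a subspace $H$, and $g=f^\bullet$. Choose $A$ and $B$ as in that proposition. Let $x,y\in H$, $z=x-y$ and $i\in\mathrm{supp}^+(z)$, and put $p=Az\in K$.

Let $S$ be the union of the class of $i$ and of all classes $C$ in the same component of $\Gamma$ with $p_C<p_i$. If an edge joins $C\subseteq S$ to $D\not\subseteq S$, then $D$ lies in that component too, so $p_C\le p_i\le p_D$. Proposition 3.1 (ii) and (4.9) therefore give

$$z(S)=\chi_S^{\mathrm T}Bp=\sum_{C\subseteq S,\ D\not\subseteq S}c_{CD}\,(p_C-p_D)\le0.$$

Since $i\in S$ and $z_i>0$, some $j\in S$ has $z_j<0$.

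The classes of $i$ and $j$ lie in one component, so $d=d_{ij}$ is orthogonal to all zeros of $g$. Thus $d\in H$ by Proposition 3.1 (i). If $j$ is in the class of $i$, then $d\in K^\perp$, so $Ad=\mathbf 0$ and (4.6) vanishes. Otherwise $z^{\mathrm T}Ad=p_i-p_j>0$, and (4.6) is positive for small $\alpha>0$. This proves (M-EXC). $\square$

### 4.4 Proofs of Theorems 2.1 and 2.3

*Proof of Theorem 2.1.* Conjugates of nonnegative quadratic functions are quadratic by Proposition 3.1, and the assertion on domains was noted in Section 2.1. Part (ii) follows from (4.7) and Proposition 4.3. The L-convex case of (i) is Proposition 4.4.

Let $g$ be L$^\natural$-convex. Then $\widehat g\ge0$ by Proposition 4.4, so $g\ge0$. For $f=g^\bullet$ we have

$$(\widehat f\,)^\bullet(p_0,p)=\sup_x\{(p-p_0\mathbf 1)^{\mathrm T}x-f(x)\}=g(p-p_0\mathbf 1)=\widehat g(p_0,p).$$

Hence $\widehat f=(\widehat g)^\bullet$ by Proposition 3.1, and this function is M-convex by Proposition 4.4. $\square$

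*Proof of Theorem 2.3.* The forward implications are (4.7). Conversely, suppose that $f$ satisfies (M-EXC$_{\mathrm d}$) (resp. (M$^\natural$-EXC$_{\mathrm d}$)). By Proposition 4.3, $f\ge0$ and $f^\bullet$ is L-convex (resp. L$^\natural$-convex). By Theorem 2.1 (i), $f=(f^\bullet)^\bullet$ is M-convex (resp. M$^\natural$-convex). $\square$

### 4.5 Proof of Theorem 2.2

[(a) $\Rightarrow$ (b)] By Theorem 2.1, the nonsingular matrix $A$ is positive definite, so the bracket in (4.6) with $d=d_{ij}$ is strictly decreasing in $\alpha$. By (4.7), for some admissible $j$ this bracket is nonnegative at some $\alpha_0>0$. It is then positive for $0<\alpha<\alpha_0$.

[(b) $\Rightarrow$ (c)] By (4.7) and Proposition 4.3, $A$ is positive semidefinite. So (b) and (4.6) give $z^{\mathrm T}Ad_{ij}>\alpha\,d_{ij}^{\mathrm T}Ad_{ij}\ge0$.

[(c) $\Rightarrow$ (d)] The index $j$ in (c) is either $0$ or an element of $N\setminus\{i\}$.

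[(d) $\Rightarrow$ (e)] If $A$ were singular, its kernel would contain a vector with a positive component, and (d) would read $0>0$. So $B=A^{-1}$ exists. With $z=Bp$, condition (d) is the hypothesis of Lemma 4.2.

[(e) $\Rightarrow$ (f)] This is Lemma 4.1.

[(f) $\Rightarrow$ (a)] By Theorem 2.1 (i), the function $\frac12p^{\mathrm T}A^{-1}p$ is nonnegative and has an M$^\natural$-convex conjugate. By (3.5), that conjugate is $f$. $\square$
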